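# A RANDOMIZED SUBGRADIENT EXTRAGRADIENT ALGORITHM WITH OPTIMAL DUAL-GAP COMPLEXITY FOR COMMON SOLUTIONS OF FINITELY MANY MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $N\ge2$ monotone variational inequalities that have a common solution, posed on a bounded closed convex subset $C$ of an infinite-dimensional Hilbert space. We determine, up to absolute constant factors, how many operator evaluations a randomized algorithm needs to make all $N$ dual gaps at most $\varepsilon$, for small $\varepsilon$. When the diameter and the operator constants are normalized, the answer is
$$N\varepsilon^{-1/3}+N^{1/2}\varepsilon^{-1}+\varepsilon^{-3/2}$$
for inverse strongly monotone operators, and
$$N\varepsilon^{-2/3}+(N\varepsilon^{-2})^{1/(1+\nu)}+\varepsilon^{-4/(1+\nu)}$$
for monotone operators with Hölder exponent $\nu\in[0,1]$. Here $C$ is known, only evaluations are counted, and they are made within a fixed distance of $C$. A single subgradient extragradient algorithm with linesearch and adaptive sampling attains all these bounds. Its sampling rule also minimizes the maximum of $N$ convex Lipschitz functions with $O(N\varepsilon^{-2/3}+\varepsilon^{-2})$ evaluations, without logarithmic factors.

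**2020 Mathematics Subject Classification:** 47J20, 47H05, 65K15, 68Q25.

**Keywords:** Subgradient extragradient algorithm, common solution, dual gap, oracle complexity, adaptive sampling.

## 1. Introduction

Let $H$ be a real Hilbert space and let $C\subset H$ be nonempty, closed and convex. For $A:H\to H$, write $VI(C,A)$ for the set of all $x\in C$ with
$$\langle Ax,y-x\rangle\ge0,\qquad\forall y\in C. \tag{1.1}$$
Given monotone operators $A_1,\dots,A_N$, we look for a point of
$$\Gamma=\bigcap_{i=1}^N VI(C,A_i), \tag{1.2}$$
which is assumed to be nonempty. This problem was studied by Censor, Gibali, Reich and Sabach [6]. It contains the convex feasibility problem and the common fixed point problem for nonexpansive mappings.

For one operator, the basic method is the extragradient algorithm of Korpelevich [11]. In 2011, Censor, Gibali and Reich [5] showed that its second projection may be taken onto a half-space:
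$$\begin{cases}y_k=P_C(w_k-\tau Aw_k),\\ Q_k=\{z\in H:\langle w_k-\tau Aw_k-y_k,z-y_k\rangle\le0\},\\ w_{k+1}=P_{Q_k}(w_k-\tau Ay_k).\end{cases} \tag{1.3}$$

For several inverse strongly monotone operators, the usual approach goes back to Kangtunyakarn [8]. It rests on the identity $\Gamma=VI(C,\sum_i a_iA_i)$ for positive weights $a_i$. In 2024, Kheawborisut and Khuangsatung [10] applied (1.3) to this combination. They added an inertial term, a linesearch and a Krasnoselskii–Mann step for a nonexpansive mapping, and studied weak convergence. Each iteration of their method evaluates the whole family, and its speed is examined only numerically.

On a bounded set, the standard measure of accuracy is the dual gap
$$\operatorname{Gap}_A(x)=\sup_{z\in C}\langle Az,x-z\rangle,\qquad x\in C.$$
For one monotone operator with Hölder exponent $\nu$, Nemirovski [13] obtained gap $\varepsilon$ with $O(\varepsilon^{-2/(1+\nu)})$ evaluations. For the average of $N$ Lipschitz operators, $O(N+\sqrt N/\varepsilon)$ evaluations suffice [1]; see [21] for related recent bounds. However, a small gap for the average need not give small individual gaps. A skew operator and its negative have average zero.

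Two neighbouring problems have a quantitative theory. For convex minimization over the solution set of one variational inequality, the bounds $O(\varepsilon^{-4})$ and $O(\varepsilon^{-2})$ were obtained in [9] for bounded operators and in [17] for Lipschitz operators. For minimizing the maximum of $N$ convex Lipschitz functions, Carmon, Jambulapati, Jin and Sidford [4] proved the lower bound $\Omega(N\varepsilon^{-2/3}+\varepsilon^{-2})$, and Asi et al. [2] matched it up to logarithmic factors. The methods of [2, 4] rely on function values and accelerated convex minimization, which are not available for (1.2).

**Question.** How many operator evaluations, as a function of both $N$ and $\varepsilon$, are needed to find one point that solves all $N$ inequalities to accuracy $\varepsilon$?

We answer this question for randomized algorithms and the dual gap, in the dimension-free model of Definition 2.2. For normalized constants, $N\ge2$ and small $\varepsilon$, Theorem 3.5 gives the following orders, with no logarithmic loss.

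| Operators | Necessary and sufficient number of evaluations |
|---|---|
| inverse strongly monotone | $N\varepsilon^{-1/3}+N^{1/2}\varepsilon^{-1}+\varepsilon^{-3/2}$ |
| monotone, Lipschitz | $N\varepsilon^{-2/3}+\varepsilon^{-2}$ |
| monotone, $\nu$-Hölder | $N\varepsilon^{-2/3}+(N\varepsilon^{-2})^{1/(1+\nu)}+\varepsilon^{-4/(1+\nu)}$ |
| monotone, bounded | $N\varepsilon^{-2}+\varepsilon^{-4}$ |

In every row, the term that dominates as $\varepsilon\to0$ is independent of $N$. For the operators of [10], as many as $1/\varepsilon$ inequalities cost the same order as two. Every method that sees the family only through a fixed combination is polynomially slower, as is every method that always evaluates a large family in full (Remark 5.6).

The algorithm has two main ingredients. The first is a stopping rule for (1.3). It ensures that a long or far-reaching run on one operator produces a proportional decrease in the squared distance to $\Gamma$. The second is a sampling rule that keeps the accumulated error of every operator below a barrier.

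Several tools are borrowed. The linesearch with a tolerance follows [16, 18], and accuracy certificates come from [14]. Giving more weight to violated constraints goes back to Clarkson [7], and our inverse-square weights resemble those of [3]. Loops of geometric length are used in [12]. The lower bounds use hidden coordinates as in [15, 19], and Example 5.5 adapts the chain of [4].

Section 2 fixes the model and proves a lemma on certificates. Section 3 contains the algorithm and the main theorems, and Section 4 gives two applications. Section 5 presents the examples that prove the lower bounds.

## 2. Preliminaries

From now on $\operatorname{diam}C\le1$, which can be arranged for any bounded set by scaling. Put
$$U=\{x\in H:\operatorname{dist}(x,C)\le2\},\qquad t_+=\max\{t,0\}.$$
We use the following standard property of the projection onto a closed convex set $D$:
$$\|P_Dw-x\|^2\le\|w-x\|^2-\|w-P_Dw\|^2,\qquad\forall x\in D. \tag{2.1}$$

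**Definition 2.1.** Let $L>0$ and $\nu\in[0,1]$.

(i) $\mathcal H_\nu(L)$ is the class of monotone operators $A:H\to H$ with $\|Ax-Ay\|\le L\|x-y\|^\nu$ for all distinct $x,y\in U$.

(ii) $\mathcal I(L)$ is the class of $\frac1L$-inverse strongly monotone operators, that is, those with $\|Ax-Ay\|^2\le L\langle Ax-Ay,x-y\rangle$ for all $x,y\in H$.

Clearly $\mathcal I(L)\subset\mathcal H_1(L)$. The dual gap is nonnegative on $C$. For continuous monotone $A$, it vanishes exactly on $VI(C,A)$, by Minty's lemma.

**Definition 2.2.** An *evaluation* consists in choosing $i$ and $x\in U$ and receiving $A_ix$. An algorithm knows $C$, may use random choices, and outputs a point of $C$. Work other than evaluations is not counted.

For a class $\mathcal F$, let $\operatorname{Comp}(\mathcal F;N,\varepsilon)$ be the least integer with the following property. For every $C$ of diameter at most $1$, some algorithm using at most that many evaluations achieves
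$$\max_i\operatorname{Gap}_{A_i}(x)\le\varepsilon$$
with probability at least $1/2$, whenever $A_1,\dots,A_N\in\mathcal F$ and $\Gamma\ne\emptyset$.

**Definition 2.3.** (cf. [14]) A *certificate* for $A$ is an affine function
$$\phi(x)=\sum_j\lambda_j\langle Ay_j,y_j-x\rangle,$$
where the sum is finite, $y_j\in C$, $\lambda_j\ge0$ and $\sum_j\lambda_j=1$. Its *center* is $\sum_j\lambda_jy_j$.

An average of certificates is a certificate, and its center is the average of their centers. If $A$ is monotone, every certificate is nonnegative on $VI(C,A)$. The next lemma transfers a certificate to points near its center.

**Lemma 2.4.** *Let $\phi,\phi^0$ be certificates for $A$ with $\phi\le e$ and $\phi^0\le e$ on $C$. Let $x\in C$ satisfy $\phi^0(x)\ge0$ and lie within distance $r$ of the center of $\phi$.*

(i) *If $A\in\mathcal H_\nu(L)$, then $\operatorname{Gap}_A(x)\le2e+Lr$.*

(ii) *If $A\in\mathcal I(L)$, then $\operatorname{Gap}_A(x)\le3e+Lr^2$.*

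*Proof.* Let $\bar y$ be the center of $\phi$ and let $g=\sum_j\lambda_jAy_j$. Define $\bar y^0$ and $g^0$ in the same way for $\phi^0$. We have $\langle g^0,x-\bar y\rangle=\phi^0(\bar y)-\phi^0(x)\le e$. Hence, for $z\in C$,
$$\langle Az,x-z\rangle\le\langle Az,\bar y-z\rangle+e+r\|Az-g^0\|. \tag{2.2}$$
Monotonicity gives $\langle Az,\bar y-z\rangle\le\phi(z)\le e$. In case (i) we also have $\|Az-g^0\|\le L$, and the claim follows.

In case (ii), Jensen's inequality gives
$$\langle Az,\bar y-z\rangle\le e-\tfrac1L\|Az-g\|^2$$
and
$$\|g-g^0\|^2\le L\sum_{j,l}\lambda_j\lambda^0_l\langle Ay_j-Ay^0_l,y_j-y^0_l\rangle=L\big(\phi(\bar y^0)+\phi^0(\bar y)\big)\le2Le.$$
Thus the right side of (2.2) is at most $2e+\frac14Lr^2+r\sqrt{2Le}\le3e+Lr^2$. □

## 3. Main result

Let $A_1,\dots,A_N\in\mathcal H_\nu(L)$ with $\Gamma\neq\emptyset$. The algorithm has two parameters, a tolerance $\epsilon>0$ and an integer $m\ge2$. Put
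$$\theta=(N+m^3)^{-1/2},\qquad\delta=\theta\epsilon.$$
Each operator has its own stepsize $\tau$. It starts at $\theta/\epsilon$, is never increased, and is kept from one call to the next. Thus $\tau\delta\le\theta^2$ at all times. The number
$$K=\theta^{-2}+4(L/\delta)^{2/(1+\nu)}$$
is used only in the analysis.

We begin with the procedure for a single operator. In it, $v$ is the current iterate and $b$ stores information from earlier calls.

---

**Algorithm 1:**

**Initialization:** Given $A$, points $v,b\in C$ and $s\in(0,\theta^2]$, set $u=\theta(b-v)$, $w_0=v+u$ and $k=0$.

**Step 1:** Compute $y_k=P_C(w_k-\tau Aw_k)$. Halve $\tau$ and recompute $y_k$ until
$$\tau^2\|Aw_k-Ay_k\|^2\le\tfrac12\|w_k-y_k\|^2+\tau\delta. \tag{3.1}$$
Set $\tau_k=\tau$.

**Step 2:** Compute $w_{k+1}=P_{Q_k}(w_k-\tau_kAy_k)$, with $Q_k$ as in (1.3). Set $k:=k+1$.

**Step 3:** For $0\le j\le k$, write
$$s_j=\delta\sum_{l<j}\tau_l,\qquad h_j=\tfrac12(w_j-w_0),\qquad a_j=\|u+h_j\|^2-\|u\|^2.$$
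If $s_k<\max\{s,a_k\}$, return to **Step 1**.

**Output:** Choose $j\in\{0,\dots,k\}$ maximizing $a_j-s_j/2$. Return
$$\Delta=a_j-\tfrac12s_j,\qquad v^+=v+h_j,\qquad b^+=P_C\Big(b+\frac{s}{\theta s_k}h_k\Big),$$
and the certificate $\phi$ with points $y_l$ and weights $\delta\tau_l/s_k$, $l<k$.

---

Note that $\Delta\ge0$, since $a_0=s_0=0$.

**Lemma 3.1.** *Let $A\in\mathcal H_\nu(L)$ and $p\in VI(C,A)$. Algorithm 1 evaluates $A$ only in $U$, keeps $\tau\delta\ge1/K$, and stops after at most $1+(s+2\Delta)K$ iterations. Moreover:*

(i) $\|v^+-p\|^2\le\|v-p\|^2-\Delta$;

(ii) *the center of $\phi$ is within distance $28\theta+18\sqrt\Delta$ of $v$;*

(iii) *for all $x\in C$,*
$$\phi(x)\le\epsilon+\frac{\epsilon\theta^2}{s}\big(\|b-x\|^2-\|b^+-x\|^2\big).$$

*Proof.* Consider a completed iteration $j$, and let $x\in C\subset Q_j$. By (2.1),
$$\begin{aligned}\|w_{j+1}-x\|^2&\le\|w_j-x\|^2-\|w_{j+1}-w_j\|^2-2\tau_j\langle Ay_j,w_{j+1}-x\rangle\\
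&=\|w_j-x\|^2-2\tau_j\langle Ay_j,y_j-x\rangle-\|w_j-y_j\|^2-\|w_{j+1}-y_j\|^2\\
&\qquad+2\langle w_j-\tau_jAy_j-y_j,w_{j+1}-y_j\rangle.\end{aligned}$$
Since $w_{j+1}\in Q_j$, the last term is at most
$$2\tau_j\langle Aw_j-Ay_j,w_{j+1}-y_j\rangle\le\tau_j^2\|Aw_j-Ay_j\|^2+\|w_{j+1}-y_j\|^2.$$
Using (3.1), we get
$$2\tau_j\langle Ay_j,y_j-x\rangle\le\|w_j-x\|^2-\|w_{j+1}-x\|^2-\tfrac12\|w_j-y_j\|^2+\tau_j\delta. \tag{3.2}$$
Sum these inequalities and substitute $w_0=v+u$ and $w_j=v+u+2h_j$. This gives
$$\begin{aligned}\sum_{l<j}\tau_l\langle Ay_l,y_l-x\rangle&\le\tfrac12\big(\|w_0-x\|^2-\|w_j-x\|^2+s_j\big)\\
&=\|v-x\|^2-\|v+h_j-x\|^2-\big(a_j-\tfrac12s_j\big).\end{aligned} \tag{3.3}$$
The left side is nonnegative at $x=p$. Since $v,w_0\in C$, it follows that
$$a_j-\tfrac12s_j\le\|v-p\|^2-\|v+h_j-p\|^2\le1,\qquad\|w_j-p\|^2\le1+s_j. \tag{3.4}$$

We next show that the procedure is well defined. If it has not stopped at index $j$, then
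$$s_j<s\qquad\text{or}\qquad s_j<2\big(a_j-\tfrac12s_j\big). \tag{3.5}$$
In either case $s_j\le2$, so $w_j\in U$ by (3.4). Put $r=\|w_j-y_j\|$. If $r=0$, then (3.1) is trivial. If $r>0$ and $\tau\delta\le\frac12(\delta/L)^{2/(1+\nu)}$, then
$$\tau^2L^2r^{2\nu}\le\tfrac12r^{2\nu}(\tau\delta)^{1-\nu}\le\tfrac12\max\{r^2,\tau\delta\},$$
so (3.1) holds. Hence the linesearch ends, and $\tau\delta\ge1/K$ always.

Consequently $s_j\ge j/K$, and the procedure stops at some index $k$. By (3.5), $s_{k-1}\le s+2\Delta$, which gives the bound on $k$. Assertion (i) is contained in (3.4).

To prove (ii), note that $\|u\|\le\theta$ and $s_k\le s_{k-1}+\theta^2\le2\theta^2+2\Delta$. For $j\le k$,
$$\|u+h_j\|^2=\|u\|^2+a_j\le\theta^2+\Delta+\tfrac12s_k\le2\theta^2+2\Delta.$$
Since $w_j-v=2(u+h_j)-u$, we obtain $\|w_j-v\|\le R:=4\theta+3\sqrt\Delta$. Taking $x=y_j$ in (3.2) gives
$$\|w_{j+1}-y_j\|\le2^{-1/2}\|w_j-y_j\|+\theta.$$
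Therefore $\|y_j-v\|\le R+2^{-1/2}(R+\|y_j-v\|)+\theta$. This yields $\|y_j-v\|\le6R+4\theta$, and (ii) follows.

Finally, put $\lambda=s/s_k\le1$ and $d=\|u+\lambda h_k\|^2-\|u\|^2$. Convexity and the stopping rule give $d\le\lambda a_k\le s$. By (3.3),
$$\phi(x)\le\frac\delta s\big(-2\langle\lambda h_k,v-x\rangle-d\big)+\frac\delta2.$$
Let $\tilde b=b+\lambda h_k/\theta$. Since $b=v+u/\theta$,
$$-2\langle\lambda h_k,v-x\rangle=\theta\big(\|b-x\|^2-\|\tilde b-x\|^2\big)+d/\theta.$$
Hence
$$\phi(x)\le\frac{\delta\theta}s\big(\|b-x\|^2-\|\tilde b-x\|^2\big)+\delta\Big(\frac1\theta-1\Big)+\frac\delta2.$$
As $\|b^+-x\|\le\|\tilde b-x\|$ and $\delta=\theta\epsilon$, this proves (iii). □

We now specify which operator is called, and when. In Steps 2 and 3 below, *calling $i$* means running Algorithm 1 with the data $(A_i,v,b_i,\theta^2/m)$. Its output is denoted by $\Delta_i,v_i^+,b_i^+,\phi_i$.

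---

**Algorithm 2:**

**Initialization:** Take $v\in C$. For $i=1,\dots,N$ in turn, run Algorithm 1 with the data $(A_i,v,v,\theta^2)$, keep its certificate $\phi_i^0$, and set $v:=P_Cv^+$. Then put
$$C'=\{x\in C:\phi_i^0(x)\ge0\text{ for all }i\},\qquad v:=P_{C'}v.$$

**Step 1:** Begin a new *attempt*. Set $q_i=1$ and $b_i=v$ for all $i$.

**Step 2:** Let $W=\sum_iq_i^{-2}$, and draw one of $N+1$ alternatives.

- With probability $q_i^{-2}/(1+W)$, call $i$, set $v:=P_{C'}v_i^+$, and repeat **Step 2**.
- With probability $1/(1+W)$, go to **Step 3**.

**Step 3:** Perform a *scan*: call every $i$ without changing $v$, and compute $Z=\sum_iq_i^{-2}\Delta_i$.

- If $Z\le1/m$, the scan is *accepted*. Record $v,\phi_1,\dots,\phi_N$, and set $b_i:=b_i^+$ and $t_i=\frac12\sqrt{m\Delta_i}$ for all $i$.
- Otherwise the scan is *rejected*. Set $t_i=0$ for all $i$.

In both cases, set
$$q_i:=\min\{1,\ q_i-t_i+1/m\}\qquad(i=1,\dots,N). \tag{3.6}$$

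**Step 4:** If the attempt has $m$ accepted scans, output the average $\bar x$ of its recorded points. If it has $2m$ rejected scans, discard its records and go to **Step 1**. Otherwise go to **Step 2**.

---

The number $q_i$ is the remaining error allowance of operator $i$. As it decreases, that operator is sampled more often.

**Lemma 3.2.** *Whatever nonnegative numbers $\Delta_i$ the calls return, the following hold in each attempt.*

(i) *For every $i$, the sum of $\sqrt{\Delta_i}$ over the accepted scans is at most $8/\sqrt m$.*

(ii) *Conditionally on the state at the start of the attempt, its expected number of calls is at most $15Nm+4m^3$.*

*Proof.* An attempt has at most $3m$ scans. At each of them,
$$\sum_iq_i^{-2}t_i^2\le\tfrac14, \tag{3.7}$$
and the left side vanishes if the scan is rejected. Thus $t_i\le q_i/2$, and (3.6) keeps $q_i\in[1/m,1]$.

Write $q_i^+$ for the updated value. Then $t_i\le q_i-q_i^++1/m$. So the sum of $t_i$ over the attempt is at most $4$, which is (i).

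For (ii), drop the index $i$. We claim that
$$\frac1{q^2}\le4m\Big(\frac1q-\frac1{q^+}\Big)+4+16m^2\frac{t^2}{q^2}. \tag{3.8}$$
If $q-t+1/m>1$, then $q>1/2$ and $q^+=1\ge q$, so (3.8) holds. Otherwise $q^+=q-t+1/m\in[q/2,2q]$, and
$$\frac1{q^+}-\frac1q=\frac{t-1/m}{qq^+}\le\frac1{q^2}\Big(2t-\frac1{2m}\Big)\le\frac1{q^2}\Big(4mt^2-\frac1{4m}\Big).$$
This again gives (3.8).

Sum (3.8) over all operators and all scans of the attempt. The telescoping terms have a nonpositive sum, because each $q_i$ starts at $1$. By (3.7),
$$\sum_{\text{scans}}W\le12Nm+4m^3.$$
Given the weights, the expected number of calls in Step 2 before the next scan is $W$. The scans themselves use at most $3Nm$ calls. This proves (ii). □

**Lemma 3.3.** *The sum of $Z$ over all scans of Algorithm 2 has expectation at most $1$. The expected number of discarded attempts is at most $1/2$.*

*Proof.* Fix $p\in\Gamma$. Certificates are nonnegative at $p$, so $p\in C'$. Before each draw in Step 2, the present state determines the value $\Delta_i$ that a call of $i$ would return. It therefore determines the value $Z$ that a scan would return.

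By Lemma 3.1(i) and (2.1), the conditional expected change in
$$\|v-p\|^2+\sum_{\text{scans so far}}Z$$
is at most
$$-\sum_i\frac{q_i^{-2}\Delta_i}{1+W}+\frac Z{1+W}=0.$$
The displayed quantity is thus a nonnegative supermartingale, with initial value at most $1$. Monotone convergence gives the first assertion.

A rejected scan has $Z>1/m$, so the expected number of rejections is at most $m$. Each discarded attempt contains $2m$ of them. □

**Theorem 3.4.** *Let $\operatorname{diam}C\le1$, let $A_1,\dots,A_N\in\mathcal H_\nu(L)$, and assume $\Gamma\ne\emptyset$. Algorithm 2 stops almost surely, and its output always satisfies*
$$\max_i\operatorname{Gap}_{A_i}(\bar x)\le4\epsilon+172\,Lm^{-3/2}. \tag{3.9}$$
*If all $A_i$ belong to $\mathcal I(L)$, then also*
$$\max_i\operatorname{Gap}_{A_i}(\bar x)\le6\epsilon+172^2Lm^{-3}. \tag{3.10}$$
*The expected number of evaluations is at most an absolute constant times*
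$$Nm+m^3+\Big(\frac{L^2(N+m^3)}{\epsilon^2}\Big)^{1/(1+\nu)}. \tag{3.11}$$

*Proof.* Termination follows from Lemmas 3.2 and 3.3.

Fix $i$, and let $\bar\phi_i$ be the average of the $m$ certificates for $A_i$ recorded in the last attempt. Within an attempt, $b_i$ changes only at accepted scans. So the bounds in Lemma 3.1(iii), with $s=\theta^2/m$, telescope and give $\bar\phi_i\le2\epsilon$ on $C$. The same lemma with $s=\theta^2$ gives $\phi_i^0\le2\epsilon$ on $C$.

By Lemmas 3.1(ii) and 3.2(i), the distance from $\bar x$ to the center of $\bar\phi_i$ is at most
$$28\theta+\frac{18}m\cdot\frac8{\sqrt m}\le172\,m^{-3/2}.$$
Since $\bar x\in C'$, Lemma 2.4 yields (3.9) and (3.10).

It remains to count evaluations. The sum of $\Delta$ over all calls that move $v$, including those of the initialization, is at most $1$ by Lemma 3.1(i). The sum of $\Delta$ over the calls in scans is at most $\sum Z$, whose expectation is at most $1$. After the initialization, the expected number of calls is at most $\frac32(15Nm+4m^3)$.

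By Lemma 3.1, the expected total number of iterations of Algorithm 1 is therefore at most
$$N(1+\theta^2K)+\tfrac32(15Nm+4m^3)\Big(1+\frac{\theta^2K}m\Big)+4K=O(Nm+m^3+K).$$
Here we used $\theta^2(N+m^3)=1$.

Each iteration needs two evaluations, and each halving of a stepsize needs one more. In the whole run there are at most $N\log_2(\theta^2K)\le K$ halvings. Substituting the value of $K$ gives (3.11). □

These bounds cannot be improved.

**Theorem 3.5.** *Let $H$ be infinite-dimensional. There is an absolute constant $\varepsilon_0>0$ such that, for all $N\ge2$, $0<\varepsilon\le\varepsilon_0$ and $\nu\in[0,1]$,*
$$\operatorname{Comp}(\mathcal I(1);N,\varepsilon)\asymp N\varepsilon^{-1/3}+N^{1/2}\varepsilon^{-1}+\varepsilon^{-3/2}, \tag{3.12}$$
$$\operatorname{Comp}(\mathcal H_\nu(1);N,\varepsilon)\asymp N\varepsilon^{-2/3}+(N\varepsilon^{-2})^{1/(1+\nu)}+\varepsilon^{-4/(1+\nu)}. \tag{3.13}$$
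*The implied constants are absolute.*

*Proof of the upper bounds.* Apply Theorem 3.4 with $\epsilon=\varepsilon/12$. For (3.12), take $\nu=1$ and $m=\lceil(2\cdot172^2/\varepsilon)^{1/3}\rceil$. For (3.13), take $m=\lceil(344/\varepsilon)^{2/3}\rceil$. In each case all gaps are at most $\varepsilon$, and (3.11) has the stated order. Interrupt the algorithm at twice the bound on its expected number of evaluations, and apply Markov's inequality. □

The lower bounds are proved in Section 5.

**Remark 3.6.**

(1) Algorithm 2 uses neither $L$ nor $\nu$. The class and its constant are needed only to choose $m$ for a prescribed gap.

(2) The three terms of (3.12) all matter. The complexity has order $\varepsilon^{-3/2}$ for $N\le\varepsilon^{-1}$, order $\sqrt N/\varepsilon$ for $\varepsilon^{-1}\le N\le\varepsilon^{-4/3}$, and order $N\varepsilon^{-1/3}$ for larger $N$.

(3) The projection $P_{C'}$ involves $C$ and $N$ half-spaces, and its cost is not counted. If $\|A_i\|\le L$ on $C$, one may omit the initial calls and take $C'=C$ while keeping (3.9). Indeed, a certificate bounded by $e$, with center within $r$ of $x$, then gives $\operatorname{Gap}_{A_i}(x)\le e+Lr$ directly.

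## 4. Application

We first return to the problem of [10], which includes a nonexpansive mapping $T$ with fixed point set $F(T)$.

**Theorem 4.1.** *Let $\operatorname{diam}C\le1$ and $0<\varepsilon\le1$. Let $A_1,\dots,A_N\in\mathcal I(1)$, let $T:H\to H$ be nonexpansive, and assume $\Gamma\cap F(T)\ne\emptyset$. Put $A_{N+1}=\frac12(I-T)$. Then*
$$\bigcap_{i=1}^{N+1}VI(C,A_i)=\Gamma\cap F(T).$$
*Algorithm 2 makes all $N+1$ gaps at most $\varepsilon$ with an expected number*
$$O\big(N\varepsilon^{-1/3}+N^{1/2}\varepsilon^{-1}+\varepsilon^{-3/2}\big)$$
*of evaluations of $A_1,\dots,A_N$ and $T$.*

*Proof.* Since $T$ is nonexpansive, $A_{N+1}\in\mathcal I(1)$. Take $p\in C\cap F(T)$. If $x\in VI(C,A_{N+1})$, then
$$\|A_{N+1}x\|^2\le\langle A_{N+1}x,x-p\rangle\le0.$$
Thus $VI(C,A_{N+1})=C\cap F(T)$. Now apply Theorem 3.4 with the parameters used for (3.12). □

The sampling rule is also useful on its own. It removes the logarithmic factors from the bound of [2] and attains the lower bound of [4]. In the next theorem, an evaluation returns the value and a subgradient of one function at one point.

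**Theorem 4.2.** *Let $\operatorname{diam}C\le1$ and $0<\varepsilon<1$. Let $f_1,\dots,f_N:H\to\mathbb R$ be convex and $1$-Lipschitz, and put $F=\max_if_i$. With $O(N\varepsilon^{-2/3}+\varepsilon^{-2})$ evaluations, one can find $x\in C$ such that $F(x)\le\min_CF+\varepsilon$ with probability at least $1/2$.*

*Proof.* Fix a level $c$. Run one attempt of Algorithm 2 with $C'=C$, omitting the $b_i$ and the certificates. Let a call of $i$ return
$$\Delta_i=(f_i(v)-c)_+^2,\qquad v_i^+=v-\sqrt{\Delta_i}\,g,\qquad g\in\partial f_i(v).$$
By Lemma 3.2(i) and convexity, any output satisfies $F(\bar x)\le c+8m^{-3/2}$.

If $p\in C$ and $F(p)\le c$, the subgradient inequality gives $\|v_i^+-p\|^2\le\|v-p\|^2-\Delta_i$. So the proof of Lemma 3.3 applies, and the attempt is discarded with probability at most $1/2$. Interrupt it after $4(15Nm+4m^3)$ calls. For $c\ge\min_CF$, it still produces an output with probability at least $1/4$.

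Now maintain an interval $[l,l+\Lambda]$ and a point $x$ with $F(x)\le l+\Lambda$. Start with any $x\in C$, $\Lambda=1$ and $l=F(x)-1$. At each stage, run several attempts with
$$c=l+\Lambda/2,\qquad m=\lceil(32/\Lambda)^{2/3}\rceil.$$
If one of them produces an output, take it as the new $x$. Otherwise increase $l$ by $\Lambda/4$. In both cases replace $\Lambda$ by $3\Lambda/4$, and stop when $\Lambda\le\varepsilon$.

Use $j+7$ attempts in the $j$-th stage from the end. The inequality $l\le\min_CF$ can be lost only when $c\ge\min_CF$ and all attempts of a stage fail. The total probability of this is at most $\sum_{j\ge1}(3/4)^{j+7}<1/2$.

In the $j$-th stage from the end, $\Lambda\ge\varepsilon(4/3)^{j-1}$. The costs $O\big((j+7)(N\Lambda^{-2/3}+\Lambda^{-2})\big)$ therefore sum to the stated order. □

## 5. Examples and lower bounds

We give one family of examples for each term in Theorem 3.5. Let $e_0,e_1,\dots$ be orthonormal, and put
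$$C_0=\{x\in H:\|x\|\le6,\ \langle x,e_0\rangle\ge0\}.$$
In the examples the constraint set is $C_0$, and evaluations are allowed at all points of norm at most $30$. There are two cases.

- In the *Hölder case*, the operators are monotone on $H$ and $\nu$-Hölder on this ball, with an absolute constant.
- In the *inverse strongly monotone case*, they lie in $\mathcal I(L)$ for an absolute $L$, and we set $\nu=1$.

Replace $C_0$ by $C_0/12$ and each $A$ by $cA(12\,\cdot)$, for a small absolute $c>0$. This gives an instance of Definition 2.2, and multiplies all gaps by an absolute constant.

Each example depends on $J$ *hidden vectors*, drawn uniformly without replacement from $e_1,\dots,e_d$. It may also depend on random indices that are independent of these vectors. A parameter $\zeta>0$ is taken sufficiently small, and then $d$ is taken sufficiently large.

Some evaluations *disclose* a hidden vector, by a rule that depends only on the random indices and on the sequence of operators evaluated. A point $x$ is *blind* if $|\langle x,f\rangle|\le\zeta$ for every hidden vector $f$ not yet disclosed.

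In each example, the answer at a blind point is given by a formula that contains only hidden vectors disclosed by that evaluation or earlier ones. The *ideal run* of an algorithm is the run in which this formula is used at every point.

**Lemma 5.1.** *Suppose that an algorithm makes at most $Q$ evaluations. If $d$ is large enough, then with probability at least $9/10$ its actual run equals its ideal run and its output is blind.*

*Proof.* In the ideal run, condition on the random choices of the algorithm, the random indices, and the vectors disclosed so far. The next point is then fixed, and each undisclosed vector is uniform on at least $d-J$ basis vectors.

A point of norm at most $30$ has at most $900/\zeta^2$ coordinates of modulus larger than $\zeta$. So all evaluation points and the output are blind, except with probability at most
$$\frac{900(Q+1)J}{\zeta^2(d-J)}.$$
When they are blind, the two runs agree by induction. □

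The first two examples use the increments of a running maximum. Given orthonormal $f_1,\dots,f_n$, $h>0$ and $\beta\ge3h$, put
$$u_j=\beta-\frac{jh}n-\langle x,f_j\rangle,\qquad\kappa=\big(\max_ju_j-h\big)_+,$$
$$M_0=0,\qquad M_j=\max\{M_{j-1},u_j-\kappa\}.$$
Define
$$Bx=-\sum_{j=1}^n(M_j-M_{j-1})f_j,\qquad M(x)=M_n=\min\big\{h,(\max_ju_j)_+\big\}.$$
Then $M$ is $1$-Lipschitz and $\|Bx\|\le M(x)\le h$. Both $B$ and $M$ vanish at $x$ if $\langle x,f_j\rangle\ge\beta$ for all $j$.

**Lemma 5.2.** (i) *For all $x,x'\in H$,*
$$2\langle Bx-Bx',x-x'\rangle\ge\|Bx-Bx'\|^2+(M(x)-M(x'))^2.$$
*In particular, $B\in\mathcal I(2)$ and $h^{\nu-1}B\in\mathcal H_\nu(2)$.*

(ii) *Let $k\le n$, and suppose that $|\langle x,f_j\rangle|\le h/(2n)$ for all $j\ge k$. Then $M(x)=h$, and $Bx$ is given by a formula containing neither $\beta$ nor $f_{k+1},\dots,f_n$.*

*Proof.* (i) Put $\pi_j=M_j-M_{j-1}\ge0$. Then $u_j-\kappa-M_j\le0$, with equality when $\pi_j>0$. Write $[\,\cdot\,]$ for the value at $x$ minus the value at $x'$. It follows that $[\pi_j][u_j-\kappa-M_j]\ge0$. Hence
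$$\langle[B],x-x'\rangle=\sum_j[\pi_j][u_j]\ge[\kappa][M]+\sum_j[\pi_j][M_j].$$
The first term on the right is nonnegative, since $\kappa$ and $M$ are nondecreasing functions of $\max_ju_j$. The second equals $\frac12[M]^2+\frac12\sum_j[\pi_j]^2$. The Hölder bound follows from $\|[B]\|\le2\min\{h,\|x-x'\|\}$.

(ii) We have $u_k\ge h$, and $u_j\le u_k$ for $j\ge k$. Thus $M_j=h$ for $j\ge k$. For $1\le j\le k$,
$$M_j=\Big(h+\max_{l\le j}u_l-\max_{l\le k}u_l\Big)_+,$$
and $\beta$ cancels in this expression. □

**Example 5.3.** *For every $n\ge1$, an algorithm that makes at most $n$ evaluations of $A_1$, and boundedly many evaluations in all, can be left with a gap of at least*
$$\tfrac1{800}\,n^{-(1+\nu)/4}\quad\text{(Hölder case)},\qquad\tfrac1{80000}\,n^{-2/3}\quad\text{(inverse strongly monotone case)},$$
*with probability at least $9/10$.*

Take hidden vectors $f_1,\dots,f_n,f',f''$, and build $B$ and $M$ with $h=n^{-1/2}$ and $\beta=3h$. Put $p=3h\sum_jf_j+f'$, so that $\|p\|^2=10$.

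In the Hölder case, set $\rho=1$ and $\sigma=n^{-(1+\nu)/4}/100$. In the other case, set $\rho=\sigma=n^{-1/3}/100$. In both cases $\mu:=16\rho\sigma^2\le h^{1+\nu}/20$. Define
$$Gx=h^{\nu-1}Bx+\mu(x-p)+\frac\mu hM(x)\,p.$$
Lemma 5.2 and Young's inequality give
$$\langle[G],x-x'\rangle\ge h^{\nu-1}\big(\tfrac12\|[B]\|^2+\tfrac14[M]^2\big)+\tfrac\mu2\|x-x'\|^2. \tag{5.1}$$

Let $t,z,s$ be the coordinates of $x$ along $e_0,f',f''$. Put
$$\alpha=1-\sigma,\qquad\psi=(s-2\zeta)_+,\qquad\varphi=\operatorname{sign}(z)\big(|z|-\min\{\zeta,(2\zeta-s)_+\}\big)_+,$$
and define
$$Sx=\big(t+2\sigma(\varphi-1+\zeta)-2\alpha\psi\big)e_0-2\alpha\sigma\psi f'+(s-\zeta)_+f''.$$
This map is piecewise affine and Lipschitz with an absolute constant. Let $S'$ be its linear part on one piece, and let $\xi$ have coordinates $\xi_1,\xi_2,\xi_3$ along $e_0,f',f''$.

Where $s<2\zeta$, we have $S'\xi=(\xi_1+2\sigma\omega,0,\iota\xi_3)$, with $\iota\in\{0,1\}$ and $\omega^2\le2\|\xi\|^2$. Hence
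$$\langle S'\xi,\xi\rangle=\xi_1^2+2\sigma\omega\xi_1+\iota\xi_3^2\ge\tfrac12\|S'\xi\|^2-4\sigma^2\|\xi\|^2.$$

Where $s>2\zeta$, we have $\varphi=z$. With $\omega=\xi_1+\sigma\xi_2$,
$$\langle S'\xi,\xi\rangle=\omega^2-2\alpha\omega\xi_3+\xi_3^2-\sigma^2\xi_2^2\ge\sigma(\omega^2+\xi_3^2)-\sigma^2\xi_2^2,$$
and $\|S'\xi\|^2\le8(\omega^2+\xi_3^2+\sigma^2\xi_2^2)$.

So on every piece, $\langle S'\xi,\xi\rangle\ge\frac\sigma8\|S'\xi\|^2-4\sigma^2\|\xi\|^2$. Integrating along segments and using Jensen's inequality, we obtain
$$\langle[S],x-x'\rangle\ge\tfrac\sigma8\|[S]\|^2-4\sigma^2\|x-x'\|^2. \tag{5.2}$$

Now set $A_1=G+\rho S$, $A_2\equiv e_0$, and $A_i=0$ for $i>2$. By (5.1) and (5.2),
$$\langle[A_1],x-x'\rangle\ge h^{\nu-1}\big(\tfrac12\|[B]\|^2+\tfrac14[M]^2\big)+\tfrac\mu4\|x-x'\|^2+\tfrac{\rho\sigma}8\|[S]\|^2.$$
Thus $A_1$ is monotone. The Hölder bound follows term by term, using $|[M]|\le\min\{h,\|x-x'\|\}$. When $\nu=1$ and $\rho=\sigma$, the right side is at least an absolute multiple of $\|[A_1]\|^2$. Since $A_1p=0$ and $\langle p,e_0\rangle=0$, we have $p\in\Gamma$.

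The $k$-th evaluation of $A_1$ discloses $f_k$. The vectors $f'$ and $f''$ are never disclosed. At a blind point,
$$A_1x=h^{\nu-1}Bx+\mu x+\rho\big(t-2\sigma(1-\zeta)\big)e_0.$$
By Lemma 5.2(ii), Lemma 5.1 applies.

Let $x\in C_0$ be a blind output. If $t>\sigma/2$, then $\operatorname{Gap}_{A_2}(x)=t>\sigma/2$. Otherwise take
$$y=p+\tfrac12e_0+(\tfrac12+2\zeta)f''\in C_0.$$
Then $Gy=\mu(y-p)$. Up to errors $O(\zeta)$, the coordinates along $e_0,f',f''$ are $(\sigma-\frac12,-\alpha\sigma,\frac12)$ for $Sy$, and $(t-\frac12,-1,-\frac12)$ for $x-y$. For small $\zeta$,
$$\langle A_1y,x-y\rangle\ge\rho\big(\tfrac\sigma2-\sigma^2-\tfrac t2\big)-\tfrac\mu2-O(\zeta)\ge\tfrac18\rho\sigma.$$
In both situations some gap is at least $\rho\sigma/8$, as claimed.

**Example 5.4.** *For every $n\ge1$ and in both cases, an algorithm making at most $Nn/4$ evaluations can be left with a gap of at least $N^{-\nu/2}n^{-(1+\nu)/2}$, with probability greater than $1/2$.*

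Put $h=(Nn)^{-1/2}$, and choose $i^*$ uniformly from $\{1,\dots,N\}$. Build $B_i$ from its own hidden vectors $f_{i,1},\dots,f_{i,n}$, with
$$\beta_i=3h\quad(i\ne i^*),\qquad\beta_{i^*}=4n^{-1/2}.$$
Set $A_i=h^{\nu-1}B_i$. These operators have the required regularity by Lemma 5.2. They all vanish at $p=\sum_{i,j}\beta_if_{i,j}$, and $\|p\|\le5$.

For $k\le n$, the $k$-th evaluation of $A_i$ discloses $f_{i,k}$. By Lemma 5.2(ii), the first $n$ ideal answers of $A_i$ do not involve $\beta_i$.

Compare with the ideal run in which all $\beta_i$ equal $3h$. That run is independent of $i^*$, and it evaluates at most $N/4$ operators $n$ or more times. So, with probability at least $3/4$, the two ideal runs agree and $f_{i^*,n}$ stays undisclosed. By Lemma 5.1, the actual output satisfies $|\langle x,f_{i^*,n}\rangle|\le\zeta$ with probability at least $3/4-1/10$.

Take
$$y=\beta_{i^*}\sum_{j<n}f_{i^*,j}+\tfrac12\beta_{i^*}f_{i^*,n}\in C_0.$$
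At $y$ we have $u_j<0$ for $j<n$ and $u_n\ge h$. Hence $A_{i^*}y=-h^\nu f_{i^*,n}$, and
$$\operatorname{Gap}_{A_{i^*}}(x)\ge h^\nu(2n^{-1/2}-\zeta)\ge h^\nu n^{-1/2}.$$

**Example 5.5.** *For every $n\ge1$, an algorithm making at most $Nn/48$ evaluations can be left with a gap of at least*
$$\tfrac14\,n^{-3/2}\quad\text{(Hölder case)},\qquad\tfrac1{16}\,n^{-3}\quad\text{(inverse strongly monotone case)},$$
*with probability greater than $1/2$.*

Take hidden vectors $f_j,f_j'$ for $1\le j\le n$. Put $\eta=n^{-3/2}$, $x_0=2n\eta$, $x_j=\langle x,f_j\rangle$ and $f_0=0$. Define
$$g_j(x)=x_{j-1}-x_j-\eta,\qquad F_jx=\big(g_j(x)+2\psi_j(x)\big)_+(f_{j-1}-f_j)+\psi_j(x)f_j'.$$
Here $\psi_j(x)=(\langle x,f_j'\rangle-\zeta)_+$ in the Hölder case, and $\psi_j=0$ in the other case.

With $P=(g_j+2\psi_j)_+$, we have
$$\langle[F_j],x-x'\rangle\ge[P][g_j]+[\psi_j]^2\ge[P]^2-2[P][\psi_j]+[\psi_j]^2\ge0.$$
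So $F_j$ is monotone. It is Lipschitz with an absolute constant, and it belongs to $\mathcal I(2)$ when $\psi_j=0$.

Fix two disjoint groups of $N'=\lfloor N/2\rfloor\ge N/3$ indices. Choose $i_1,\dots,i_n$ independently and uniformly, from the first group for odd $j$ and from the second for even $j$. Set
$$A_i=\sum_{j:\,i_j=i}F_j.$$
The summands of $A_i$ act on mutually orthogonal subspaces, so $A_i$ inherits the properties just listed. All $A_i$ vanish at $p=2n\eta\sum_jf_j$, which has norm $2$.

When exactly $f_1,\dots,f_r$ have been disclosed, the next evaluation of $A_{i_{r+1}}$ discloses $f_{r+1}$. The vectors $f_j'$ are never disclosed. For $\zeta\le\eta/8$, at a blind point all $\psi_j$ vanish, and so do all $F_j$ with $j\ge r+2$. Thus Lemma 5.1 applies.

In the ideal run, call $j$ *quick* if $f_j$ is disclosed within $N'/8$ evaluations after $f_{j-1}$, or after the start when $j=1$. The answers do not depend on $i_j$ before $f_j$ is disclosed. So each $j$ is quick with probability at most $1/8$.

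To disclose $f_n$ within $N'n/16$ evaluations, at least $n/2$ indices must be quick. By Markov's inequality, this has probability at most $1/4$. Hence the actual output is blind and satisfies $|x_n|\le\zeta$ with probability at least $3/4-1/10$.

In that event $\sum_jg_j(x)=n\eta-x_n\ge n\eta/2$, so $g_j(x)\ge\eta/2$ for some $j$.

In the Hölder case, take $y=p+(1-\eta)f_j+(1+\zeta)f_j'\in C_0$. Then $g_j(y)=-1$ and $\psi_j(y)=1$, and the other summands of $A_{i_j}$ vanish at $y$. Therefore
$$\langle A_{i_j}y,x-y\rangle=g_j(x)+\langle x,f_j'\rangle-\zeta\ge\eta/4.$$

In the other case, take $y=p-\frac54\eta f_j\in C_0$. Then $g_j(y)=\eta/4$, and
$$\langle A_{i_j}y,x-y\rangle=\tfrac\eta4\big(g_j(x)-\tfrac\eta4\big)\ge\eta^2/16.$$

*Proof of the lower bounds in Theorem 3.5.* In each example, averaging over the random data gives a fixed instance on which the algorithm fails with probability greater than $1/2$. Choose the largest $n$ for which the rescaled gap bound exceeds $\varepsilon$.

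For $\varepsilon\le\varepsilon_0$, such an $n\ge1$ exists in Examples 5.3 and 5.5. Example 5.3 gives the last terms of (3.12) and (3.13), and Example 5.5 gives the first terms.

Example 5.4 gives the middle terms whenever such an $n$ exists. If none exists, then $N^{-\nu/2}=O(\varepsilon)$. In that case $(N\varepsilon^{-2})^{1/(1+\nu)}=O(N)$, so the middle term is dominated by the first.

Finally, the largest of three terms is at least one third of their sum. □

**Remark 5.6.** The examples also give lower bounds for two common designs in the inverse strongly monotone case.

(1) A method that evaluates all $N$ operators at each of its evaluation points, as in [10], needs $\Omega(N\varepsilon^{-3/2})$ evaluations. This follows from Example 5.3.

(2) A method that sees the family only through a fixed combination $\sum_ia_iA_i$, with all $a_i>0$ and $\sum_ia_i=1$, needs $\Omega(\varepsilon^{-2})$ evaluations of that combination.

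To see this, take $G$ and $p$ from Example 5.3, now with $\nu=1$ and $\mu=1/(20n)$. Put
$$Rx=\langle x,f'\rangle f''-\langle x,f''\rangle f',\qquad A_ix=Gx+c_i\sqrt\mu\,R(x-p),$$
where $\sum_ia_ic_i=0$, $|c_i|\le1$, and $c_i=1$ for some $i$. Since $R$ is skew, (5.1) shows that these operators are inverse strongly monotone with an absolute constant. They all vanish at $p$, and their combination is $G$.

After $n$ evaluations of $G$, the output $x$ is blind with probability at least $9/10$. For $c_i=1$ and $y=p+f''$, we then have
$$\langle A_iy,x-y\rangle=\sqrt\mu-\mu-O(\zeta)\ge\tfrac12\sqrt\mu.$$

## 6. Conclusion

We have determined the dimension-free randomized evaluation complexity of solving $N\ge2$ consistent monotone variational inequalities simultaneously, with accuracy measured by the dual gap on a bounded set. The bounds are sharp up to absolute constants, for all $N$ and all small $\varepsilon$. They cover inverse strongly monotone operators and every Hölder exponent. One algorithm attains them, by running the subgradient extragradient method on one operator at a time and sampling each operator according to its accumulated error.

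The results count operator evaluations and do not bound the cost of the projections. The lower bounds hold in particular for deterministic algorithms, but the exact deterministic complexity is not determined here.
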